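\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\boldsymbol{\mathcal{F}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}
\begin{center}
{\bf Optimal dividend and reinsurance strategies with finitely many bands\\ for dependent insurance lines of business}\\[4pt]
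Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the dynamic choice of dividends and of line-by-line reinsurance for a compound Poisson insurer with dependent lines. Masoumifard and Zokaei showed that a band strategy is optimal under thinning dependence for proportional, excess-of-loss and limited excess-of-loss treaties. We weaken the hypotheses of their theorem and strengthen its conclusion. First, a band strategy is optimal for every dependence structure and every compact family of treaties, and under thinning also when all Borel treaties are allowed. Second, suppose that the joint claim distribution is analytic, that nonzero retentions in the three classical families are bounded away from zero, and that finite limits are bounded. Then finitely many bands suffice, and the value function and the optimal retentions are analytic outside a finite set. For one line, no restriction on the proportional, excess-of-loss or general family is needed, and the optimal general treaty has a bounded number of layers. The main tool is a convergence theorem for Puiseux expansions of solutions of Volterra equations of Bellman type.
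\end{abstract}

\section{Introduction}
Consider an insurer which writes several lines of business, cedes a part of each line to a reinsurer and hands a part of its surplus to the shareholders. Both decisions may be revised at any moment, and the aim is to maximize the expected discounted dividends paid before ruin. We write $V(x)$ for the maximal value at initial surplus $x$. Three strands of earlier work bear on this problem.

\noindent\underline{Dividends without reinsurance}: \citet{G69} proved that a band strategy is optimal in the Cram\'er--Lundberg model. A single barrier is enough when the claim density is completely monotone \citep{L08} or the tail is log-convex \citep{LR10}, whereas \citet{AM05} found an Erlang example that needs two. The definition of a band strategy allows infinitely many barriers. This matters for computation, since the procedures of \citet{S08} and \citet{AG23} add one band at a time, and the latter paper takes finiteness as an assumption.

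\noindent\underline{Dividends with reinsurance}: For one line, \citet{AM05,AM14} identified $V$ as the smallest viscosity supersolution of the Hamilton--Jacobi--Bellman (HJB) equation. They obtained optimal band strategies for proportional, excess-of-loss and unrestricted treaties. Their theorems do not limit the number of bands, or the number of times the optimal treaty switches as the surplus grows.

\noindent\underline{Dependent lines}: The thinning model goes back to \citet{YW02}. For dependent lines, explicit dividend and reinsurance strategies are known in diffusion approximations \citep{CYW20,BD25}. The closest work to ours is \citet{MZ20}, which keeps the compound Poisson model. Their Theorem 3.2 gives an optimal reinsurance band strategy under thinning when each line uses proportional, excess-of-loss (XL) or limited excess-of-loss (LXL) treaties.

In this paper that theorem is improved in two ways. Theorem \ref{T1} contains it, and extends it to arbitrary dependence and to general treaties. Theorem \ref{T2}, our main result, shows that for analytic claim distributions some optimal strategy has finitely many bands and piecewise analytic retentions. It holds for every discount rate and all loadings. It requires a floor on nonzero retentions, which may be arbitrarily small, and a cap on finite limits, which may be arbitrarily large. Theorem \ref{T3} removes the floor in several cases, including the three one-line families just mentioned. We know of no published finiteness theorem of this kind for the compound Poisson model with dynamic reinsurance.

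The difficulty is that reinsurance makes the equation for $V$ nonlinear between the barriers. XL treaties introduce controlled delays, proportional treaties introduce a controlled convolution kernel, and the optimal treaty need be neither unique nor nondegenerate. Lemma \ref{key} handles these features. It is in the spirit of the switching bounds of \citet{Su82} for piecewise analytic differential equations, and its proof uses an o-minimality theorem of \citet{CLR08}. The proofs of the propositions and theorems are in Appendix A.

\section{Model and problem formation}
Events occur at the jump times $\tau_1<\tau_2<\cdots$ of a Poisson process with intensity $\beta>0$. The $i$th event produces a vector $\boldsymbol U^i$ of claims in the $n$ lines. These vectors are independent of the Poisson process and are i.i.d.\ copies of $\boldsymbol U=(U_1,\dots,U_n)$, where $U_j\ge0$ and $0<\E U_j<\infty$. The premium rate is $p=(1+\eta)\beta\sum_j\E U_j$ with $\eta>0$.

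A function is called \emph{analytic} on a set if it extends to a real analytic function on a neighbourhood of that set. The following assumptions are used only where stated.
\begin{itemize}
\item[(A1)] (Thinning) $U_j=I_jY_j$, where $I=(I_1,\dots,I_n)\in\{0,1\}^n$, $Y_j>0$, and $I,Y_1,\dots,Y_n$ are independent.
\item[(A2)] (Analytic claims) For each nonempty $J\subset\{1,\dots,n\}$, the distribution function of $(U_j)_{j\in J}$, restricted to $[0,\infty)^J$, is analytic.
\end{itemize}
\begin{remark}\rm
In the thinning model, events of class $k$ arrive at rate $\beta_k$ and hit line $j$ with probability $p_{kj}$. This is (A1) with $\beta=\sum_k\beta_k$. Under (A1), condition (A2) says that each $Y_j$ has a density which is analytic on $[0,\infty)$. Phase-type, Pareto (Lomax) and truncated normal densities qualify, as do their finite mixtures.
\end{remark}

\subsection{Control strategy}
A treaty is a Borel function $R$ with $0\le R(u)\le u$, the part of a claim $u$ kept by the insurer. We denote by $\F_A$ the family of all treaties. The families $\F_P$, $\F_{XL}$ and $\F_{LXL}$ consist, respectively, of
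\[
bu,\qquad \min\{u,M\},\qquad \min\{u,M\}+(u-M-L)^+,
\]
with $b\in[0,1]$ and $M,L\in[0,\infty]$. For $0<\varepsilon<1$, the subfamilies $\F^\varepsilon_P$, $\F^\varepsilon_{XL}$ and $\F^\varepsilon_{LXL}$ are defined by
\[
b\in\{0\}\cup[\varepsilon,1],\qquad M\in\{0\}\cup[\varepsilon,\infty],\qquad L\in[0,1/\varepsilon]\cup\{\infty\}.
\]
They still contain full reinsurance and no reinsurance.

The reinsurer of line $j$ has loading $\eta_j\ge\eta$. For a vector $\R=(R_1,\dots,R_n)$ of treaties, the retained loss per event and the net premium rate are
\[
Z_{\R}=\sum_jR_j(U_j),\qquad p_{\R}=p-\beta\sum_j(1+\eta_j)\E[U_j-R_j(U_j)].
\]
We use the $L^1$ distance $\sum_j\E|R_j(U_j)-R_j'(U_j)|$ and identify vectors at distance zero. Versions are fixed so that $(\R,u)\mapsto R_j(u)$ is Borel. The available vectors form a set $\FF$, which always contains the vector with no reinsurance.

All the parametric families above are compact, being continuous images of compact parameter sets. By Helly's theorem and dominated convergence, the family of all nondecreasing treaties is compact too.

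A strategy $\pi$ consists of a predictable $\FF$-valued process $(\R_t)$ and an adapted, nondecreasing, left-continuous dividend process $D$ with $D_0=0$. The surplus is
\[
X_t=x+\int_0^tp_{\R_s}\,ds-\sum_{\tau_i\le t}\sum_jR_{j,\tau_i}(U_j^i)-D_t,
\]
and ruin occurs at $\tau^\pi=\inf\{t:X_t<0\}$. The strategy is admissible if $D_{t+}-D_t\le X_t$ for $t<\tau^\pi$.

\subsection{Problem formation}
For a discount rate $\delta>0$, put
\[
V^\pi(x)=\E_x\int_{[0,\tau^\pi)}e^{-\delta s}dD_s,\qquad V(x)=\sup_{\pi\text{ admissible}}V^\pi(x).
\]
A function $u$ on $[0,\infty)$ is extended by zero to $(-\infty,0)$. With $\N_{\R}u(x)=(\delta+\beta)u(x)-\beta\E u(x-Z_{\R})$, the HJB equation is
\begin{equation}\label{hjb}
\max\Big\{1-u'(x),\ \sup_{\R\in\FF}\big(p_{\R}u'(x)-\N_{\R}u(x)\big)\Big\}=0 .
\end{equation}
Following \citet{AM14}, we solve its second part for the derivative:
\begin{equation}\label{hat}
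\hat u(x)=\inf\big\{\N_{\R}u(x)/p_{\R}:\ \R\in\FF,\ p_{\R}>0\big\}.
\end{equation}
Set $p_0=\delta p/(\delta+\beta)$, $c_0=(\delta+\beta)/p_0$ and $\FF_0=\{\R\in\FF:p_{\R}\ge p_0\}$.

\begin{lemma}\label{elem}
Let $u\ge0$ be nondecreasing. Then $\delta u/p\le\hat u\le(\delta+\beta)u/p$, and $\hat u-c_0u$ is nonincreasing. The infimum in (\ref{hat}) may be taken over $\FF_0$, which contains every minimizer when $u(x)>0$.
\end{lemma}
\pf{Proof.} We have $\delta u\le\N_{\R}u\le(\delta+\beta)u$ and $p_{\R}\le p$, and $p_{\R}=p$ when there is no reinsurance. This gives the bounds. If $0<p_{\R}<p_0$ and $u(x)>0$, the ratio in (\ref{hat}) exceeds $\delta u(x)/p_0=(\delta+\beta)u(x)/p$. Finally, $\N_{\R}u/p_{\R}-c_0u$ is nonincreasing for each $\R\in\FF_0$. $\square$

\subsection{Dividend band strategy with reinsurance}
A partition $\mathcal P=(\A,\B,\C)$ of $[0,\infty)$ is a \emph{band partition} if $\A$ is compact and nonempty, $\C$ is right-open, $\B$ is left-open and contains a half-line, and the infimum of every component of $\B$ lies in $\A$. The supremum of every component of $\C$ then lies in $\A$ as well. We call the points of $\A$ barriers.

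\begin{defn}
Let $x\mapsto\rr^x\in\FF_0$ be Borel. The reinsurance band strategy $\pi(\mathcal P,\rr)$ uses the treaties $\rr^{X_{t-}}$. On $\A$ it pays out the net premium. On $\B$ it pays a lump sum down to the nearest barrier below. On $\C$ it pays nothing, so that from $x$ the surplus follows $\int_x^{X_t}dy/p_{\rr^y}=t$ until the next event or barrier.
\end{defn}
We call such a strategy optimal if it attains $V(x)$ for every $x\ge0$.

\subsection{Supersolutions}
Let $\mathcal S$ be the set of locally Lipschitz $u:[0,\infty)\to[0,\infty)$ with $1\le u'\le\hat u$ almost everywhere. These are the almost-everywhere supersolutions of (\ref{hjb}). We use the following form of the verification results of \citet{AM05}.

\begin{prop}\label{ver}
Let $\FF$ be arbitrary and $u\in\mathcal S$. Then $V\le u$. Suppose in addition that $u'=1$ a.e.\ on $\B$, that $p_{\rr^x}=\N_{\rr^x}u(x)$ on $\A$, and that $p_{\rr^x}u'(x)=\N_{\rr^x}u(x)$ a.e.\ on $\C$. Then $u=V$ and $\pi(\mathcal P,\rr)$ is optimal.
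\end{prop}

\section{Main results}
We first obtain the band structure directly from minimality in $\mathcal S$. No special form of the treaties is used.

\begin{prop}\label{str}
Let $\FF$ be compact. Then $\mathcal S$ has a smallest element $W$. The function $h=\hat W$ is right-continuous, and the infimum defining $h(x)$ is attained by a Borel map $x\mapsto\rr^x\in\FF_0$. At every $x\ge0$, $W$ has a right derivative $v(x)\in\{1,h(x)\}$. The sets
\[
\A^*=\{h=1\},\qquad \B^*=\{v=1<h\},\qquad \C^*=\{v>1\}
\]
form a band partition $\mathcal P^*$, and $\A^*\subset[0,p/\delta]$.
\end{prop}

\begin{theorem}\label{T1}
Assume one of the following.
\begin{itemize}
\item[(a)] $\FF$ is compact, and the law of $\boldsymbol U$ is arbitrary.
\item[(b)] (A1) holds and $\FF=\F_1\times\dots\times\F_n$, where each $\F_j$ is compact or equals $\F_A$.
\end{itemize}
Then the conclusions of Proposition \ref{str} hold with $W=V$, and $\pi(\mathcal P^*,\rr)$ is optimal. In particular $V$, with its right derivative, satisfies (\ref{hjb}) at every point. In case (b), the treaties chosen from $\F_A$ can be taken nondecreasing.
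\end{theorem}

Theorem 3.2 of \citet{MZ20} is the case of (a) in which (A1) holds and $\FF$ is a product of the families $\F_P$, $\F_{XL}$, $\F_{LXL}$. So far $\A^*$ is only known to be compact, and $\rr$ only to be measurable. We now ask for more.

\begin{defn}
The problem has a \emph{finite solution} if there is an optimal strategy $\pi(\mathcal P,\rr)$ with the following properties.
\begin{itemize}
\item[(i)] It has finitely many barriers.
\item[(ii)] Finitely many points divide $(0,\infty)$ into open intervals on each of which $V$ is analytic and every parameter of $\rr^x$ is constant, or analytic and monotone in $x$.
\end{itemize}
\end{defn}

\begin{theorem}\label{T2}
Assume (A2) and let $0<\varepsilon<1$. Let $\FF=\F_1\times\dots\times\F_n$, where each $\F_j$ is one of $\F^\varepsilon_P$, $\F^\varepsilon_{XL}$, $\F^\varepsilon_{LXL}$, or allows no reinsurance. Then the problem has a finite solution.
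\end{theorem}

In the next theorem there is no $\varepsilon$.

\begin{theorem}\label{T3}
Assume (A2) and let $\FF=\F_1\times\dots\times\F_n$.
\begin{itemize}
\item[(a)] Suppose that each $\F_j$ is $\F_P$ or $\F_{XL}$, and that $(1+\eta_j)\beta\E U_j\ge p$ for all $j$. (This inequality is automatic when $n=1$.) Then the problem has a finite solution.
\item[(b)] Suppose that $n=1$ and $\F_1=\F_A$. Then, for some $N$ independent of the surplus, the problem has a finite solution with treaties
\begin{equation}\label{layers}
R(u)=u-\sum_{i=1}^N(u-M_i)\one\{M_i<u<M_i'\},\qquad 0\le M_1\le M_1'\le\dots\le M_N\le M_N'.
\end{equation}
\item[(c)] Suppose that (A1) holds and that, for all $j$, we have $\F_j=\F_P$, $\E U_j^2<\infty$ and $(1+\eta_j)\beta\,\PP(U_j>0)>\delta+\beta$. Then some optimal reinsurance band strategy has finitely many barriers.
\end{itemize}
\end{theorem}

\section{Examples}
\begin{example}\rm
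Example 4.1 of \citet{MZ20} has three thinned lines with exponential claims, $\beta=17$, $\delta=0.3$ and $\eta_j=3.5$. The claim frequencies $\beta\PP(U_j>0)$ are $8.155$, $4.505$ and $5.44$. Since $4.5\times4.505>17.3$, Theorem \ref{T3}(c) applies to the full proportional families. This agrees with the single barrier found numerically in that paper. Theorem \ref{T2} covers every combination of the three $\varepsilon$-families, and Theorem \ref{T1}(b) gives an optimal band strategy when all treaties are allowed.
\end{example}

\begin{example}\rm (Common shock with dependent severities)
Let two lines have their own phase-type claims. Let them also share shocks whose sizes have joint survival function $(1+y_1+y_2)^{-\gamma}$, with $\gamma>1$. Then (A1) fails but (A2) holds. Hence there is a finite solution if, for instance, the first line uses $\F_P^\varepsilon$ and the second uses $\F^\varepsilon_{LXL}$.
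\end{example}

\section{Conclusion}
The optimality of band strategies does not depend on thinning or on a parametric form of the treaties. For analytic claims, and the families of Theorem \ref{T2}, an optimal strategy is described by finitely many dividend levels and finitely many analytic arcs of retentions. The proof gives no numerical bound on the number of bands. Outside the cases of Theorem \ref{T3}, we do not know whether finiteness survives without the floor on retentions and the cap on limits.

\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}

\pf{Proof of Proposition \ref{ver}.}
For $x\ge0$ let $u_\rho(x)=\rho^{-1}\int_x^{x+\rho}u$. This function is $C^1$, and Lemma \ref{elem} gives
\[
1\le u_\rho'(x)\le\hat u(x)+c_0(u(x+\rho)-u(x))\qquad\text{for every }x\ge0.
\]
Hence $p_{\R}u_\rho'\le\N_{\R}u+O(\rho)$, uniformly in $\R\in\FF$ and locally uniformly in $x$. This includes the case $p_{\R}\le0$, where the left side is nonpositive.

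Fix an admissible $\pi$ and put $\sigma=t\wedge\tau^\pi$. Apply the chain rule to $e^{-\delta s}u_\rho(X_s)$ between events, let $\rho\to0$, and add the jumps of $u(X)$ at the events. We get
\begin{align}
e^{-\delta\sigma}u(X_\sigma)+\int_{[0,\sigma)}e^{-\delta s}dD_s\le u(x)&+\int_0^\sigma e^{-\delta s}(\N_{\R_s}u-\delta u)(X_{s-})\,ds\nonumber\\
&+\sum_{\tau_i\le\sigma}e^{-\delta\tau_i}\big(u(X_{\tau_i})-u(X_{\tau_i-})\big).\label{dyn}
\end{align}
Since $(\N_{\R}u-\delta u)(y)=-\beta\E[u(y-Z_{\R})-u(y)]$, the $ds$-integral is minus the compensator of the sum. The integrands are bounded because $X_s\le x+pt$. So the right side has mean $u(x)$, and letting $t\to\infty$ gives $V^\pi\le u$.

Under the additional hypotheses, (\ref{dyn}) is an equality for $\pi(\mathcal P,\rr)$. Indeed, a lump sum lowers $u$ by the amount paid, and on $\A$ the dividend rate is $\N_{\rr^x}u(x)$. On $\C$ the speed lies in $[p_0,p]$, so $\frac{d}{ds}u(X_s)=\N_{\R_s}u(X_s)$ for a.e.\ $s$. Moreover $X\le\max(x,\max\A)$, and ruin occurs only by a jump, after which $u=0$. Thus $\E e^{-\delta\sigma}u(X_\sigma)\to0$ and $V^\pi=u$. $\square$

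\pf{Proof of Proposition \ref{str}.}
By Lemma \ref{elem}, $x+p/\delta$ belongs to $\mathcal S$. If $u\le u_1$ and $u(x)=u_1(x)$, then $\hat u(x)\ge\hat u_1(x)$. Hence $\mathcal S$ is closed under finite minima. Its members below $x+p/\delta$ are locally equi-Lipschitz, so $W=\inf\mathcal S$ is a locally uniform limit of members $u_m$. Then $\hat u_m\to\hat W$ locally uniformly. The inequalities $y-x\le u_m(y)-u_m(x)\le\int_x^y\hat u_m$ pass to the limit, and so $W\in\mathcal S$.

Since $h\ge1$ a.e.\ and $h-c_0W$ is nonincreasing, $h\ge1$ everywhere. In particular $W(0)>0$. Put
\[
Q(x,\R)=\N_{\R}W(x)/p_{\R}.
\]
The function $W$ is upper semicontinuous on $\mathbb R$. Passing to almost surely convergent subsequences and using Fatou's lemma, we see that $Q$ is lower semicontinuous on $[0,\infty)\times\FF_0$; this needs no compactness. As $\FF_0$ is compact, $h$ is lower semicontinuous and has a Borel minimizer \citep[Proposition 7.33]{BS78}. Therefore $h$ is right-continuous and $\A^*$ is closed. On $\A^*$ the right derivative of $W$ is $1$, because $1\le W'\le h$ a.e. Also $h(x)\ge\delta x/p$, so $\A^*\subset[0,p/\delta]$.

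Now freeze the nonlocal term:
\[
H(x,w)=\inf_{\R\in\FF_0}\frac{(\delta+\beta)w-\beta\E W(x-Z_{\R})}{p_{\R}}.
\]
This function is nonincreasing in $x$, increasing and $c_0$-Lipschitz in $w$, and $H(x,W(x))=h(x)$. Let $[x_1,x_2]$ be a short neighbourhood in $[0,\infty)$ of a point outside $\A^*$. Put $\ell(x)=W(x_1)+x-x_1$, and let $g$ be the Carath\'eodory solution of $g'=H(x,g)$ with $g(x_2)=W(x_2)$. Since $1\le W'\le H(x,W)$, both $\ell$ and $g$ are at most $W$ on $[x_1,x_2]$.

Near the chosen point, $h$ is bounded away from $1$, while $\ell-W$ and $g-W$ are $O(x_2-x_1)$. For a short enough interval we therefore have $g>0$, $H(x,\ell)>1$ and $H(x,g)>1$. Let $u=\max(\ell,g)$ on $[x_1,x_2]$ and $u=W$ elsewhere. Then $u$ is locally Lipschitz and $u\le W$, whence
\[
1\le u'(x)\le H(x,u(x))\le\hat u(x)\quad\text{a.e.}
\]
So $u\in\mathcal S$, and minimality gives $u=W$. As $g-\ell$ is strictly increasing, $v$ exists on $[x_1,x_2)$. It equals $1$ before some point and $h$ from that point on, and either part may be empty. If $x_1=0$, the same argument works with $g$ in place of $\max(\ell,g)$, and gives $v=h$.

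Consequently, each component of the complement of $\A^*$ consists of an open initial interval in $\B^*$ followed by an interval in $\C^*$, either of which may be empty. A component containing $0$ lies in $\C^*$. Finally, $\C^*$ contains no half-line, since $W'\ge\delta W/p$ there would contradict $W\le x+p/\delta$. Thus $\A^*\neq\emptyset$ and $\mathcal P^*$ is a band partition. $\square$

\pf{Proof of Theorem \ref{T1}.}
Part (a) follows from Propositions \ref{ver} and \ref{str}. For (b), replace each $\F_A$ by the nondecreasing treaties, and let $W$ and $h$ belong to the resulting compact family. It suffices to show that $\hat W$ is unchanged when computed over $\FF$. Proposition \ref{ver} then applies to $\FF$.

Fix $x$ and $\R\in\FF$ with $p_{\R}>0$, and put $\lambda=Q(x,\R)>0$. Suppose $\F_j=\F_A$. By (A1), the quantity $\lambda p_{\R}-\N_{\R}W(x)$, as a function of $R_j$ alone with $\lambda$ fixed, equals a constant plus $\beta\PP(I_j=1)\E\varphi(R_j(Y_j))$. Here
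\begin{equation}\label{phi}
\varphi(r)=(1+\eta_j)\lambda r+\E\Big[W\Big(x-r-\sum_{i\ne j}R_i(U_i)\Big)\,\Big|\,I_j=1\Big]
\end{equation}
is upper semicontinuous. We maximize pointwise, as \citet{AM05} do for one line: replace $R_j(u)$ by the largest maximizer of $\varphi$ on $[0,u]$. This treaty is nondecreasing. The new vector $\R'$ satisfies $\lambda p_{\R'}\ge\N_{\R'}W(x)>0$, so $p_{\R'}>0$ and $Q(x,\R')\le\lambda$. Doing this successively for all such $j$ proves the claim. $\square$

\medskip
The finiteness theorems need two lemmas, and we first list the published results they use. \emph{Subanalytic} means definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. For bounded sets this is the usual notion.

Let $K$ be the field of formal series $\sum c_it^{\gamma_i}$ with real $c_i$ and rational $\gamma_i\uparrow\infty$. It is ordered so that $t$ is positive and infinitesimal. The \emph{order} of a series is its smallest exponent with a nonzero coefficient, and $K$ is complete for this valuation. Let $\OO$ be the ring of series of order at least $0$. Let $K_0$ be the dense subfield of convergent Laurent series in some $t^{1/q}$, $q\in\mathbb N$.
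\begin{itemize}
\item[(S1)] $\mathbb R_{\rm an}$ is o-minimal, and $K_0$ is the field of germs at $0+$ of subanalytic functions \citep{D86}. In particular, subanalytic functions of one variable are piecewise analytic and monotone. A subanalytic family of nonempty sets has a subanalytic selection, and its members have a bounded number of components \citep{D98}.
\item[(S2)] A compact subanalytic set is the image of a compact analytic manifold under an analytic map \citep[Theorem 0.1]{BM88}.
\item[(S3)] (Transfer) Interpret restricted analytic functions on $K$ by Taylor expansion. A first-order statement of $\mathbb R_{\rm an}$ about finitely many elements of $K_0$ holds in $K$ if and only if it holds for all small real $t>0$ \citep[Sections 2 and 5]{DMM94}.
\item[(S4)] Consider the functions $\sum f_i(z)t^{\gamma_i}$ on $[-1,1]^d\subset K^d$, where $\gamma_i\uparrow\infty$ are rational and the $f_i$ are real power series converging on a common polydisc of radius greater than $1$. The field $K$ with all these functions is o-minimal \citep[Theorem 3.14]{CLR08}. Hence each of them attains a minimum on every nonempty closed definable subset of the cube.
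\end{itemize}
We also use the implicit function theorem for analytic maps over a complete valued field \citep[Part II]{Se65}.

\begin{lemma}\label{key}
Let $\Theta$ be a nonempty compact subanalytic set. Let $\alpha:(0,t_0]\times\Theta\to\mathbb R$ be bounded, lower semicontinuous and subanalytic, and let $k$ be analytic near $\Theta\times\{0\}$. For bounded measurable $w$ and small $t>0$, put
\[
\T w(t)=\min_{\theta\in\Theta}\Big\{\alpha(t,\theta)+\int_0^tk(\theta,t-s)w(s)\,ds\Big\}.
\]
\begin{itemize}
\item[(a)] If $1\le w\le\T w$ and $\T w(t_i)=1$ along a sequence $t_i\downarrow0$, then $\T w(t)=1$ for all small $t>0$.
\item[(b)] If $w=\T w$, then for small $t>0$ the function $w$ is a convergent power series in some $t^{1/q}$.
\end{itemize}
\end{lemma}
\pf{Proof.}
We have $|\T w-\T\tilde w|(t)\le C\int_0^t|w-\tilde w|$. If $w\in K_0\cap\OO$, the integral in $\T w$ is analytic in $(\theta,t^{1/q})$. So $\T$ preserves $K_0\cap\OO$, by (S1).

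(a) Put $e=\T1-1$ and $f=\T w-1$, and write $e^*(t)=\sup_{(0,t]}|e|$ and $f^*(t)=\sup_{(0,t]}f$. Since $0\le w-1\le f$, we have $|f-e|\le Ctf^*$. Hence $f^*\le2e^*$ for small $t$, and $|e(t_i)|\le2Ct_ie^*(t_i)$. A nonzero germ $e\in K_0\cap\OO$ satisfies $e^*\le2|e|$ for small $t$, which contradicts this. So $e=0$ and $f=0$ near $0$.

(b) \emph{Step 1: a formal solution.} Let $w_0=0$ and $w_{m+1}=\T w_m$. Then $w_m\in K_0\cap\OO$ and $w-w_m=O(t^m)$. So $w_m$ converges in $K$ to some $\bar w\in\OO$, and $\bar w-w_m$ has order at least $m$.

It suffices to prove that $\bar w\in K_0$. In that case the subanalytic germ $\T\bar w-\bar w$ is $O(t^m)$ for every $m$, hence zero, and Gronwall's inequality gives $w=\bar w$.

\emph{Step 2: a formal minimizer.} Let $\Gamma$ be the closure of the graph of $\alpha$. By lower semicontinuity, $\T w(t)$ is unchanged if we minimize over the fibre of $\Gamma$ above $t>0$. By (S2), there are finitely many analytic maps, which we call charts,
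\[
[-1,1]^d\ni z\mapsto(T(z),\vartheta(z),a(z))\in\Gamma,
\]
such that the images of $[-\frac12,\frac12]^d$ cover $\Gamma$. Taking them small, we may assume that they and $\kappa(z,s)=k(\vartheta(z),s)$ are holomorphic for $|z_i|<3$ and small $|s|$. For $y\in\OO$ define, by termwise integration,
\[
\Phi_y(z)=a(z)+\int_0^t\kappa(z,t-s)y(s)\,ds .
\]
This is a function as in (S4). The values of $\Phi_y-\Phi_{y'}$, and of all its $z$-derivatives, have order at least one more than $y-y'$.

For $\rho=\frac12$ and for $\rho=1$, transfer shows that $w_{m+1}$ is the minimum of $\Phi_{w_m}(z)$ over all charts and all $z\in[-\rho,\rho]^d\subset K^d$ with $T(z)=t$. By (S4), the two corresponding minima of $\Phi:=\Phi_{\bar w}$ exist. Each differs from $w_{m+1}$ by at most $t^m$, so both equal $\bar w$. Fix a chart in which the minimum for $\rho=\frac12$ is attained.

Call $z\in(-1,1)^d\subset K^d$ a \emph{minimizer} if $T(z)=t$ and $\Phi(z)=\bar w$. We have shown that minimizers exist. By Sard's theorem and (S1), $T$ has finitely many critical values on the real cube. So $\nabla T\ne0$ on $\{T=t\}$, by transfer. The implicit function theorem then gives, at every minimizer,
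\begin{equation}\label{lag}
\nabla\Phi(z)=\lambda\nabla T(z)\quad\text{for some }\lambda\in K .
\end{equation}

\emph{Step 3: a nondegenerate system.} We adapt the desingularization argument of \citet{W96}. Let $\mathcal R$ be the $K_0$-algebra generated by $z_1,\dots,z_d$, by $T$ and $\Phi$, and by all their partial derivatives. Choose a minimizer $z^*$ and functions $P_1=T-t,P_2,\dots,P_r\in\mathcal R$ that vanish at $z^*$ and have independent gradients there. Make these choices so that $r$ is as large as possible. We claim that $r=d$.

Suppose $r<d$. After reordering the coordinates, $\Delta=\det(\partial_jP_i)_{i,j\le r}$ is nonzero at $z^*$. Near $z^*$, the set $\mathcal M=\{P_1=\dots=P_r=0\}$ is a $K$-analytic graph over $(z_{r+1},\dots,z_d)$. For $j>r$, Cramer's rule gives a derivation
\[
\mathcal D_j=\Delta\partial_j+\sum_{i\le r}c_{ij}\partial_i,\qquad c_{ij}\in\mathcal R,
\]
which annihilates $P_1,\dots,P_r$. In the coordinates of $\mathcal M$ it acts as $\Delta\,\partial/\partial z_j$.

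If $G\in\mathcal R$ vanishes at $z^*$, then so does $\mathcal D_jG$; otherwise we could add $G$ to the list. By (\ref{lag}), $\mathcal D_j\Phi(z^*)=0$. Hence $\mathcal D_{j_1}\cdots\mathcal D_{j_s}\Phi(z^*)=0$ for all $s\ge1$. By induction on $s$, all derivatives of $\Phi|_{\mathcal M}$ vanish at $z^*$, so $\Phi|_{\mathcal M}$ is constant near $z^*$. All points of $\mathcal M$ near $z^*$ are therefore minimizers. Since $K_0$ is dense, one of them has $\Delta\ne0$ and last coordinate $c\in K_0$. At that point we can add $z_d-c$ to the list, a contradiction.

\emph{Step 4: convergence.} We use a rescaling familiar from the work of Tougeron and of \citet{A68}. Write $P=(P_1,\dots,P_d)$ as a polynomial in the generators of $\mathcal R$. After multiplying by a power of $t$, its coefficients lie in $K_0\cap\OO$. Let $P^y$ be the same polynomial with $\Phi_y$ in place of $\Phi$.

Let $J=\partial_zP(z^*)$, and let $\lambda$ be the multiplier at $z^*$. Choose an integer $N\ge0$ such that $t^N\lambda$ and the entries of $t^NJ^{-1}$ lie in $\OO$. Let $y_0,z_0,\lambda_0$ be finite truncations of $\bar w,z^*,\lambda$, and put
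\[
S(z)=\Phi_{y_0}(z)-\lambda_0(T(z)-t)-y_0,\qquad J_0=\partial_zP^{y_0}(z_0).
\]
As the truncations lengthen, $J_0\to J$ in $K$, and $S(z_0)$, $\nabla S(z_0)$ and $P^{y_0}(z_0)$ tend to zero. For $\nabla S(z_0)$ this uses (\ref{lag}). Fix truncations for which these three quantities, and also $\bar w-y_0$ and $z^*-z_0$, have order at least $3N+2$. We also require $t^N\lambda_0$ and the entries of $t^NJ_0^{-1}$ to lie in $\OO$.

The pair $(y,z)=(\bar w,z^*)$ solves
\begin{equation}\label{sys}
y=\Phi_y(z)-\lambda_0(T(z)-t),\qquad P^y(z)=0 .
\end{equation}
Substitute $y=y_0+t^{3N+1}\phi$ and $z=z_0+t^{2N+1}\psi$. For each multi-index $\nu$,
\[
\partial^\nu\Phi_y(z)=\partial^\nu\Phi_{y_0}(z)+t^{3N+2}\mathcal I_\nu,\qquad
\mathcal I_\nu=\int_0^1\partial_z^\nu\kappa\big(z(t),t(1-\sigma)\big)\sigma^{3N+1}\phi(t\sigma)\,d\sigma .
\]
The finitely many fixed elements of $K_0$ involved are Laurent series in one variable $\xi=t^{1/q}$. Expand about $z_0$. The quadratic remainder of $S$ carries the factor $t^{2(2N+1)-N}=t^{3N+2}$, and that of $P^{y_0}$ carries $t^{4N+2}$. Therefore
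\[
\Phi_y(z)-\lambda_0(T(z)-t)-y_0=t^{3N+2}G_0,\qquad P^y(z)=t^{2N+1}J_0\psi+t^{3N+2}G_1 .
\]
Here $G_0$ and $G_1$ are polynomials in finitely many $\mathcal I_\nu$. Their coefficients are real power series in $(\xi,\psi)$ that converge for small $|\xi|$ and $|\psi_i|<2$. Thus (\ref{sys}) is equivalent to
\begin{equation}\label{fix}
(\phi,\psi)=t\,\mathcal G(\phi,\psi),\qquad\text{where }\mathcal G=(G_0,\,-t^NJ_0^{-1}G_1).
\end{equation}

On tuples of positive order in $K$, the map $t\mathcal G$ raises the order of a difference by at least one. So (\ref{fix}) has only one solution of positive order, namely the one given by $(\bar w,z^*)$.

Now consider holomorphic maps $(\phi,\psi)$ of the disc $|\xi|<\rho$, with real Taylor coefficients and all components bounded by $1$. In $\mathcal I_\nu$ the function $\phi$ is evaluated at $\xi\sigma^{1/q}$, which lies in the disc. Hence $\mathcal G$ is bounded and Lipschitz on this set in the supremum norm, uniformly for small $\rho$. Since $|t|\le\rho^q$, the map $t\mathcal G$ is a contraction of the set into itself when $\rho$ is small. The Taylor series of its fixed point has positive order and solves (\ref{fix}) in $K$. By uniqueness, $\bar w=y_0+t^{3N+1}\phi\in K_0$. $\square$

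\medskip
From now on we are in the setting of Theorem \ref{T1}, so $W=V$. Put $\bar x=1+p/\delta$. An \emph{analytic family} is a continuous map $\theta\mapsto\R_\theta\in\FF_0$ on a compact subanalytic set $\Theta$ such that
\begin{equation}\label{fam}
\frac{\delta+\beta\PP(Z_{\R_\theta}>z)}{p_{\R_\theta}}=\sum_{l=0}^{l_0}\one\{z\ge m_l(\theta)\}\,k_l(\theta,z-m_l(\theta)),\qquad z\ge0 .
\end{equation}
Here $m_0=0$, the $m_l\ge0$ are analytic on $\Theta$, and the $k_l$ are analytic on $\Theta\times[0,\infty)$.

\begin{lemma}\label{steps}
Suppose that some $\varepsilon>0$ has the following property. Whenever $y\ge0$ and $v$ is subanalytic on $[0,y]$, there is an analytic family such that, for every $x\le\min(y+\varepsilon,\bar x)$, the value $h(x)$ is attained in
\[
\Theta_x=\{\theta\in\Theta:\ m_l(\theta)\ge\min(x,\varepsilon)\text{ for all }l\ge1\}.
\]
Then the problem has a finite solution whose treaties come from one of these families.
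\end{lemma}
\pf{Proof.}
We have $V(x-Z)=V(0)\one\{Z\le x\}+\int_0^x\one\{Z\le x-s\}v(s)\,ds$. So (\ref{fam}) gives
\begin{gather*}
Q(x,\R_\theta)=\sum_l\one\{x\ge m_l(\theta)\}\Psi_l(\theta,x-m_l(\theta)),\\
\Psi_l(\theta,x)=V(0)k_l(\theta,x)+\int_0^xk_l(\theta,x-s)v(s)\,ds .
\end{gather*}
Each $k_l$ extends holomorphically to a neighbourhood of $\Theta\times[0,\bar x]$. Hence, for every $x_0\in[0,\bar x]$, the function
\begin{equation}\label{split}
\Psi_l(\theta,x)-\int_{x_0}^xk_l(\theta,x-s)v(s)\,ds=V(0)k_l(\theta,x)+\int_0^{x_0}k_l(\theta,x-s)v(s)\,ds
\end{equation}
is analytic near $\Theta\times\{x_0\}$. This uses only that $v$ is bounded and measurable.

Assume that $v$ is subanalytic on $[0,y]$, which is trivially true for $y=0$. By (S1) and (\ref{split}), on each side of each $x_0$ within $[0,y]$ the function $\Psi_l$ is analytic in $(\theta,|x-x_0|^{1/q})$ for some $q$. So $\Psi_l$ is subanalytic on $\Theta\times[0,y]$.

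Let $y'=\min(y+\varepsilon,\bar x)$. If $x\le y'$, $\theta\in\Theta_x$ and $l\ge1$, then $x-m_l(\theta)\le y$. The terms of $Q$ with $l\ge1$ are therefore subanalytic on this closed set of pairs $(x,\theta)$.

Fix $x_0\in[0,y']$ and a sign such that $x=x_0\pm t\in[0,y']$ for small $t>0$. For $\theta\in\Theta_x$ put
\[
\alpha(t,\theta)=Q(x,\R_\theta)-\int_{x_0}^xk_0(\theta,x-s)v(s)\,ds,
\]
and let $\alpha$ be a large constant for $\theta\notin\Theta_x$. Then $\alpha$ is bounded and lower semicontinuous. It is subanalytic for small $t$, by (\ref{split}) with $l=0$. With $w(t)=v(x_0\pm t)$ and $k(\theta,s)=\pm k_0(\theta,\pm s)$, we obtain
\begin{equation}\label{loc}
1\le w(t)\le h(x_0\pm t)=\T w(t).
\end{equation}

If $\A^*$ accumulates at $x_0$ from this side, Lemma \ref{key}(a) shows that a one-sided neighbourhood lies in $\A^*$, and there $w=1$. Otherwise a punctured one-sided neighbourhood lies entirely in $\B^*$ or entirely in $\C^*$. In the first case $w=1$. In the second, $w=\T w$ and Lemma \ref{key}(b) applies. In all cases $w$ is a subanalytic germ. By compactness, $v$ is subanalytic on $[0,y']$.

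After finitely many steps $y'=\bar x$. For the family of the last step, $Q$ is then subanalytic on $[0,\bar x]\times\Theta$. So $h$ is subanalytic on $[0,\bar x]$, and by (S1) it has a subanalytic minimizer $\theta(x)$. Both $v$ and the coordinates of $\theta(x)$ are piecewise analytic and monotone. Beyond $\bar x$ we have $v=1$, and we keep $\theta$ constant.

The set $\A^*$ is now a finite union of intervals $[a,a']$, possibly degenerate, on which $v=1$. Keep each $a$ as a barrier and move $(a,a']$ to $\B$. The result is a band partition with finitely many barriers, and Proposition \ref{ver} still applies. $\square$

\pf{Proof of Theorem \ref{T2}.}
Let $x\le\bar x$. Replacing a treaty with priority $M>\bar x$ by no reinsurance leaves $V(x-Z_{\R})$ unchanged and does not lower $p_{\R}$. So we may discard the finite priorities above $\bar x$. Treat each of the values $b=0$, $M=0$, $M=\infty$ and $L=\infty$ as a separate case. The remaining parameters $\theta$ range over finitely many compact boxes, on each of which $p_{\R_\theta}$ is analytic by (A2).

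Fix a box. For $z\ge0$, the indicator $\one\{R_j(U_j)\le z\}$ is one of
\[
\one\{U_j\le z/b\},\qquad\one\{U_j\le z+L\},\qquad
\one\{U_j\le z\}+\one\{z\ge M\}\big(\one\{U_j\le z+L\}-\one\{U_j\le z\}\big),
\]
where $M\ge\varepsilon$, $z/0=\infty$, and $L=\infty$ is allowed. Multiply over $j$ and take expectations. By (A2), the joint distribution function of $(R_j(U_j))_j$ is a finite sum of terms
\[
\one\{\boldsymbol z\ge\boldsymbol m\}\,g(\theta,\boldsymbol z-\boldsymbol m),
\]
where the $j$th coordinate of $\boldsymbol m$ is $0$ or $M_j$, and $g$ is analytic on the box times $[0,\infty)^n$.

Such a term is the distribution function of a locally finite signed measure. For each $J\subset\{1,\dots,n\}$, this measure has density $\partial_Jg(\theta,\cdot-\boldsymbol m)$ on the face $\boldsymbol m+[0,\infty)^J\times\{0\}$, where $\partial_J=\prod_{j\in J}\partial_j$. The case $J=\emptyset$ is an atom at $\boldsymbol m$. Write $|\boldsymbol m|$ for the sum of the coordinates and put $s=z-|\boldsymbol m|$. The mass of $\{\sum_jz_j\le z\}$ is
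\[
\one\{s\ge0\}\sum_Js^{|J|}\int_{\Sigma_J}\partial_Jg(\theta,s\sigma)\,d\sigma,
\]
where $\Sigma_J=\{\sigma\in[0,\infty)^J\times\{0\}:\sum_j\sigma_j\le1\}$. The sum is analytic in $\theta$ and $s\ge0$. Moreover $|\boldsymbol m|$ is either identically zero or at least $\varepsilon$.

Place the boxes disjointly in one Euclidean space, and let $\Theta$ be the part of their union where $p_{\R_\theta}\ge p_0$. After padding with zero terms, (\ref{fam}) holds with $m_l\ge\varepsilon$ for all $l\ge1$. Lemma \ref{steps} completes the proof. $\square$

\pf{Proof of Theorem \ref{T3}.}
(a) For $\R\in\FF_0$, the hypothesis gives $p_0\le p_{\R}\le(1+\eta_j)\beta\E R_j(U_j)$ for each $j$. So all $b_j$ and $M_j$ are at least some $\varepsilon>0$. The set $\FF_0$, and with it $\mathcal S$ and $V$, is therefore the same as for the $\varepsilon$-families. Theorem \ref{T2} applies.

(b) We first show that $h$ is continuous. Let $R$ attain $h(x)$, where $x>0$, and put $R_s=(R-s)^+$. Then $V(x-s-R_s)=V(x-\max(R,s))\to V(x-R)$ as $s\downarrow0$. So $h(x-)\le h(x)$, and Lemma \ref{elem} and right-continuity give the claim.

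Since $h\ge1$ and $\eta_1>0$, there is $\varepsilon>0$ such that $h(x-r)<(1+\eta_1)h(x)$ whenever $x\le\bar x$ and $0\le r\le\min(x,\varepsilon)$. With $\lambda=h(x)$, the function (\ref{phi}) is
\[
\varphi(r)=(1+\eta_1)\lambda r+V(x-r).
\]
It increases on $[0,\min(x,\varepsilon)]$, because $v\le h$. Let $\Omega_x$ be the closed set of $r\ge0$ with $\varphi(r)=\max_{[0,r]}\varphi$. By the proof of Theorem \ref{T1}, the treaty $R(u)=\max(\Omega_x\cap[0,u])$ attains $h(x)$. The set $\Omega_x$ contains $[0,\min(x,\varepsilon)]$. It also contains $[\bar r,\infty)$, where $\bar r=\bar x+V(\bar x)$.

Suppose that $v$, and hence $V$, is subanalytic on $[0,y]$, and let $x\le\min(y+\varepsilon,\bar x)$. The restriction of $\varphi$ to $[\min(x,\varepsilon),\bar r]$ involves only values of $V$ on $(-\infty,y]$. It therefore belongs to a subanalytic family with parameters $(x,\lambda)$. By (S1), $\Omega_x$ has at most $N$ gaps, with $N$ independent of $x$. Thus $R$ has the form (\ref{layers}), with all parameters in $[\min(x,\varepsilon),\bar r]$.

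Let $F$ be the distribution function of $U_1$. The treaties (\ref{layers}) satisfy
\begin{align*}
\PP(R(U_1)\le z)&=F(z)+\sum_i\big(\one\{z\ge M_i\}-\one\{z\ge M_i'\}\big)\big(F(M_i')-F(z)\big),\\
\E[U_1-R(U_1)]&=\sum_i\int_{M_i}^{M_i'}(u-M_i)F'(u)\,du .
\end{align*}
So those with parameters in $[0,\bar r]$ and net premium at least $p_0$ form an analytic family. Lemma \ref{steps} applies.

(c) For $b\in[0,1]^n$ put $\Lambda(x,b)=p_b-\N_bV(x)$. Since $h\ge1$, we have $\Lambda\le0$ everywhere. By the last paragraph of the proof of Lemma \ref{steps}, it suffices to show that $\A^*$ has a finite boundary.

Suppose not. Then there is a strictly monotone sequence of boundary points $a_i\to a$, with minimizers $b^i\to b^*$. We have $\Lambda(a_i,b^i)=0$, and $\Lambda(a,b^*)=0$ by upper semicontinuity.

Assume first that all coordinates of $b^*$ exceed some $\varepsilon>0$. By the proof of Theorem \ref{T2}, $\{b\in[\varepsilon,1]^n:p_b\ge p_0\}$ is an analytic family with $l_0=0$. Define $\T$ at $x_0=a$ from this family, on the side of the $a_i$. Then (\ref{loc}) holds with $\le$ in place of the equality, and $\T w(|a_i-a|)=1$ for large $i$. By Lemma \ref{key}(a), a one-sided neighbourhood of $a$ lies in $\A^*$. This is impossible, because the $a_i$ are boundary points.

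Hence $b^*_j=0$ for some $j$. Put
\[
\mu=\E Y_j,\qquad \omega=(1+\eta_j)\beta\PP(U_j>0)>\delta+\beta,\qquad g(y)=\beta\E[V(y-Z_{b^*});\,U_j>0].
\]
Let $b(s)$ be $b^*$ with its $j$th coordinate replaced by $s$. By (A1),
\begin{equation}\label{pert}
\Lambda(x,b(s))=\Lambda(x,b^*)+\omega\mu s+\E g(x-sY_j)-g(x).
\end{equation}
For $y\ge0$ we have $g(y)=G(0)V(y)+\int_0^yG'(y-r)V(r)\,dr$, where $G(z)=\beta\PP(Z_{b^*}\le z,\,U_j>0)$ is smooth on $[0,\infty)$. The nondecreasing function $g_0(y)=\beta\E[V(y-Z_{b^*});\,U_j=0]$ has the same form, and
\[
\Lambda(\cdot,b^*)=p_{b^*}-(\delta+\beta)V+g+g_0 .
\]
At $a$ the right derivative of the left side is nonpositive, and $v(a)=1$. So the right derivative of $g$ at $a$ is at most $\delta+\beta$.

If $a>0$, then $Q(\cdot,b^*)$ is continuous and equals $1$ at $a$. Since $1\le v\le Q(\cdot,b^*)$, both $V$ and $g$ are differentiable at $a$. By (\ref{pert}) and dominated convergence, $\Lambda(a,b(s))=(\omega-g'(a))\mu s+o(s)$. This is positive for small $s>0$, a contradiction.

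If $a=0$, then $v(x)=1+O(x)$ by Lemma \ref{elem}. For $b$ near $b^*$ with the same zero coordinates, we therefore have, uniformly in $b$,
\[
\Lambda(x,b)=\Lambda(0,b)+c(b)x+O(x^2),
\]
with $c$ continuous. We also have
\[
g(x)-\E g(x-sY_j)\le(\delta+\beta+O(x))\mu s+g(x)\PP(sY_j>x).
\]
Take $s=Bx^2$ with $B>0$ fixed. The last term is $o(x^2)$, because $\E Y_j^2<\infty$. So (\ref{pert}) gives
\[
0\ge c(b^*)x+\big(B\mu(\omega-\delta-\beta)-C+o(1)\big)x^2,
\]
with $C$ independent of $B$. Choosing $B$ large shows that $c(b^*)<0$.

Let $\bar b^i$ be $b^i$ with the coordinates that vanish in $b^*$ set to zero. For large $i$,
\[
p_{b^i}-p_{\bar b^i}\ge\Lambda(a_i,b^i)-\Lambda(a_i,\bar b^i)\ge|c(b^*)|a_i/2 .
\]
So, along a subsequence, $b^i_j\ge\gamma a_i$ for some $\gamma>0$ and some $j$ with $b_j^*=0$. For this $j$, the event $\{U_j>0,\,Z_{b^*}=0\}$ has positive probability; otherwise $g(0)=0$ and (\ref{pert}) would make $\Lambda(0,b(s))$ positive. An analytic density has unbounded support, so the intersection of this event with $\{Y_j>1/\gamma\}$ has some probability $\rho>0$. On that intersection, $V(a_i-Z_{b^i})=0$ while $V(a_i-Z_{\bar b^i})\ge V(0)$. Hence
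\[
0=\Lambda(a_i,b^i)\le p_{b^i}-p_{\bar b^i}-\beta\rho V(0).
\]
The right side is negative for large $i$. This contradiction completes the proof. $\square$

\begin{thebibliography}{99}
\bibitem[Albrecher and Garcia Flores(2023)]{AG23} Albrecher, H. and Garcia Flores, B. (2023). Optimal dividend bands revisited: a gradient-based method and evolutionary algorithms. \emph{Scand. Actuar. J.}; arXiv:2207.01329.
\bibitem[Artin(1968)]{A68} Artin, M. (1968). On the solutions of analytic equations. \emph{Invent. Math.} 5, 277--291.
\bibitem[Azcue and Muler(2005)]{AM05} Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Math. Finance} 15, 261--308.
\bibitem[Azcue and Muler(2014)]{AM14} Azcue, P. and Muler, N. (2014). \emph{Stochastic Optimization in Insurance: A Dynamic Programming Approach}. Springer.
\bibitem[Bertsekas and Shreve(1978)]{BS78} Bertsekas, D. P. and Shreve, S. E. (1978). \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press.
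\bibitem[Bierstone and Milman(1988)]{BM88} Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42.
\bibitem[Boonen and Dela Vega(2025)]{BD25} Boonen, T. J. and Dela Vega, E. J. C. (2025). Optimal dividend, reinsurance and capital-injection strategies for collaborating business lines: the case of excess-of-loss reinsurance. arXiv:2511.11383.
\bibitem[Chen et al.(2020)]{CYW20} Chen, M., Yuen, K. C. and Wang, W. (2020). Optimal reinsurance and dividends with transaction costs and taxes under thinning structure. arXiv:2007.00233.
\bibitem[Cluckers et al.(2008)]{CLR08} Cluckers, R., Lipshitz, L. and Robinson, Z. (2008). Real closed fields with non-standard and standard analytic structure. \emph{J. London Math. Soc.} 78, 198--212. Numbering as in arXiv:math/0610666.
\bibitem[van den Dries(1986)]{D86} van den Dries, L. (1986). A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15, 189--193.
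\bibitem[van den Dries(1998)]{D98} van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\bibitem[van den Dries et al.(1994)]{DMM94} van den Dries, L., Macintyre, A. and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.} 140, 183--205.
\bibitem[Gerber(1969)]{G69} Gerber, H. U. (1969). Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. \emph{Mitt. Verein. Schweiz. Versicherungsmath.} 69, 185--228.
\bibitem[Loeffen(2008)]{L08} Loeffen, R. L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Ann. Appl. Probab.} 18, 1669--1680.
\bibitem[Loeffen and Renaud(2010)]{LR10} Loeffen, R. L. and Renaud, J.-F. (2010). De Finetti's optimal dividends problem with an affine penalty function at ruin. \emph{Insurance Math. Econom.} 46, 98--108.
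\bibitem[Masoumifard and Zokaei(2020)]{MZ20} Masoumifard, K. and Zokaei, M. (2020). Stochastic optimization of the dividend strategy with reinsurance in correlated multiple insurance lines of business. arXiv:2002.03295.
\bibitem[Schmidli(2008)]{S08} Schmidli, H. (2008). \emph{Stochastic Control in Insurance}. Springer.
\bibitem[Serre(1965)]{Se65} Serre, J.-P. (1965). \emph{Lie Algebras and Lie Groups}. Benjamin.
\bibitem[Sussmann(1982)]{Su82} Sussmann, H. J. (1982). Bounds on the number of switchings for trajectories of piecewise analytic vector fields. \emph{J. Differential Equations} 43, 399--418.
\bibitem[Wilkie(1996)]{W96} Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.
\bibitem[Yuen and Wang(2002)]{YW02} Yuen, K. C. and Wang, G. (2002). Comparing two models with dependent classes of business. \emph{ARCH}, Society of Actuaries.
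\end{thebibliography}
\end{document}
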